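# The ε/k Law: How Much Noise Can Structured Subsampling Save in DP-SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Iteration Subsampling (BIS) uses every example in exactly $k$ of $T$ training iterations. Dong and Özgür found numerically that it needs up to $9.6\%$ less noise than Poisson subsampling, and that the saving correlates with $\varepsilon/k$. We prove that this ratio limits the saving. For all $T,k,\varepsilon,\delta$, the Poisson noise multiplier is at most $1+(\lceil\varepsilon\rceil+1)/k$ times that of BIS. Under an explicit smallness condition on $\delta$, and in the remove direction that Dong and Özgür analyze, the same bound holds against *every* scheme with expected participation count $k$. In that setting we also find the sharp constant. For fixed $\varepsilon\ge1$ and $k\to\infty$, the supremum of the noise ratio over all schemes, all $T\ge2k$ and all such $\delta$ is $1+(1+o(1))\,\varepsilon/(2k)$. The underlying comparison holds for any per-step randomizer: at privacy level $\varepsilon$, Poisson subsampling with mean count $k$ is at least as private as BIS with $\min\{T,k+\lceil\varepsilon\rceil+1\}$ participations, with no loss in $\delta$.

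## 1 Introduction

The noise needed by differentially private stochastic gradient descent (DP-SGD) [1] depends on how batches are drawn. Poisson subsampling gives each example a binomial number of participations. BIS, also called random allocation, fixes this number at $k$ and randomizes only the positions [2, 3, 4]. Dong and Özgür [5] argue from expansions of the privacy loss that BIS is optimal as $\sigma\to0$ and as $\sigma\to\infty$. Fixing the count has since become a design principle for correlated-noise training as well [6].

The size of the benefit is less well understood. In the experiments of [5], it ranges from nothing to nearly ten percent, and its correlation with $\varepsilon/k$ is $0.93$. This leads to our question: *how much noise can any subsampling scheme save over Poisson subsampling?*

An answer requires a lower bound on the leakage of the competing scheme, whereas the known general comparisons bound it from above. Feldman and Shenfeld [4] bound allocation by Poisson subsampling at rate $(1+o(1))k/T$, and they note in [7] that the two privacy profiles are in general incomparable at equal rates. Other work gives noise floors for single-epoch training [8] and trade-off bounds for one participation per epoch [9].

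The closest converse we know follows from two observations in [4]: Poisson subsampling is a mixture of allocations, and allocations leak more as the count grows. A Chernoff bound then compares Poisson subsampling with BIS at count $k+O(\sqrt{k\log(1/\delta')}+\log(1/\delta'))$, at an additive cost $\delta'$. We replace this surplus by $\lceil\varepsilon\rceil+1$ and remove the additive cost.

Our proofs take the optimal membership test against Poisson subsampling and run it, unchanged, against the competitor. They give three results:

- **An unconditional limit for BIS.** For any randomizer, fixing the count is worth at most $\lceil\varepsilon\rceil+1$ participations (Theorem 1). For Gaussian noise, it is worth at most a factor $1+(\lceil\varepsilon\rceil+1)/k$ in $\sigma$ (Theorem 2). Both statements hold in both directions of adjacency.
- **A lower bound for all schemes.** In the remove direction, the same factor bounds the advantage of every scheme, up to an explicit correction that vanishes for small $\delta$ (Theorem 3).
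- **Matching examples.** When that correction vanishes, the largest relative advantage over $T\ge2k$ and $\delta$ is $\Theta(\varepsilon/k)$ for $1\le\varepsilon\le k$. For fixed $\varepsilon\ge1$, it is asymptotic to $\varepsilon/(2k)$ as $k\to\infty$ (Theorem 4).

## 2 Background

### 2.1 Subsampling Schemes and Noise Calibration

Throughout, $1\le k<T$ are integers, $p=k/T$, $\varepsilon>0$ and $0<\delta<1$. The hockey-stick divergence is $H_t(P\|Q)=\sup_A\{P(A)-tQ(A)\}$. The supremum is attained at $A=\{dP/dQ>t\}$.

**Definition 1.** A *scheme* is a distribution $\pi$ on participation vectors $x\in\{0,1\}^T$ with $\mathbb E\|x\|_1=k$. Let $Z\sim Q=\mathcal N(0,I_T)$ be independent of $x$, and let $P_{\pi,\sigma}$ be the law of $x/\sigma+Z$. The noise multiplier of $\pi$ is
$$\sigma_\pi=\inf\{\sigma>0: H_{e^\varepsilon}(P_{\pi,\sigma}\|Q)\le\delta\}.$$

This is the design space and privacy criterion of [5]. We write $\sigma_{\rm Poi}$ for independent Bernoulli$(p)$ coordinates and $\sigma_{\rm BIS}$ for a uniform $k$-subset. The divergence is continuous and nonincreasing in $\sigma$, and it tends to $0$ as $\sigma\to\infty$.

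The pair $(P_{\pi,\sigma},Q)$ arises when one example has a constant unit gradient and all others have gradient zero. Our lower bounds therefore also cover samplers that correlate different examples, provided the sampler is independent of the data and the noise.

Definition 1 uses the *remove* direction. The *add* direction satisfies
$$H_{e^\varepsilon}(Q\|P)=1-e^\varepsilon+e^\varepsilon H_{e^{-\varepsilon}}(P\|Q).\tag{1}$$
Requiring both directions of a scheme can only increase its noise, so every lower bound on $\sigma_\pi$ remains valid under that requirement.

### 2.2 Classical Inequalities

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Maclaurin's inequality** [10, Theorem 52]. Given nonnegative numbers, let $R_j$ be the average of their products over all $j$-subsets, with $R_0=1$. Then $R_j^{1/j}$ is nonincreasing in $j\ge1$. The screening bound of [5] is the case $R_k\le R_1^k$.

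**Ehrhard's inequality** [11]. The map $C\mapsto\Phi^{-1}(Q(C))$ is concave under Minkowski combinations of convex sets. Hence, for convex $f:\mathbb R^T\to\mathbb R$,
$$(h,s)\mapsto\Phi^{-1}\big(\Pr[f(h+Z)\le s]\big)\quad\text{is concave}\tag{2}$$
wherever the probability is positive. This way of studying convex functions of Gaussian vectors appears in [12].

**Mills' ratio.** For $t>0$, the ratio $M=\bar\Phi/\phi$ satisfies the standard continued-fraction bounds
$$\frac t{1+t^2}\le M(t)\le\frac{t^2+2}{t^3+3t}.\tag{3}$$
Since $(tM)'=(1+t^2)M-t$, the function $tM(t)$ is nondecreasing on all of $\mathbb R$.

**Binomial medians** [13]. If a binomial distribution has an integer mean, that mean is a median.

## 3 How Much Can BIS Save?

### 3.1 Trading Variance for Extra Participations

In this subsection the randomizer is arbitrary. A step has output law $\mu_1$ if the example participates and $\mu_0$ otherwise, and the steps are independent given $x$. Put $Q=\mu_0^{\otimes T}$. Let $P_j$ be the output law under BIS with count $j$, and $P_{\rm Poi}$ the output law under Poisson subsampling at rate $p$.

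Suppose for now that $\mu_1\ll\mu_0$. Under $Q$, the ratios $W_i=(d\mu_1/d\mu_0)(y_i)$ are i.i.d. with mean one. The optimal test against Poisson subsampling is
$$A=\Big\{\prod_{i=1}^T(1-p+pW_i)>t\Big\}.$$
Let $K\sim{\rm Bin}(T,p)$ and $J\sim{\rm Bin}(T-1,p)$. Define the power of the test against each count, and against Poisson subsampling, by
$$g(j)=P_j(A),\qquad\beta=P_{\rm Poi}(A)=\mathbb E\,g(K).$$
Finally, let $R_0,\dots,R_{T-1}$ be the Maclaurin averages of $W_1,\dots,W_{T-1}$.

An extra participation matters only when the other steps have not already forced the test to fire. The following lemma makes this precise.

**Lemma 1 (Increments of the Power).** There is a function $\chi(W_1,\dots,W_{T-1})\ge0$ such that
$$g(j+1)-g(j)=\mathbb E_Q[\chi R_j]\qquad(0\le j<T),\tag{4}$$
and
$$(1-p)\,\mathbb E_JR_J\le t\quad\text{wherever }\chi>0.\tag{5}$$

*Proof.* Set $\chi=\mathbb E_Q[(W_T-1)\mathbf 1_A\mid W_1,\dots,W_{T-1}]$. This is the covariance of two nondecreasing functions of $W_T$, so it is nonnegative. Because $A$ is symmetric, $g(j+1)-g(j)=\mathbb E_Q[\chi W_1\cdots W_j]$. Because $\chi$ is symmetric, averaging over permutations gives (4).

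The left side of (5) equals $(1-p)\prod_{i<T}(1-p+pW_i)$. If it exceeds $t$, then $A$ holds for every value of $W_T$, and so $\chi=0$. ∎

For $1\le n<T$, put $c_j=\mathbf 1\{j<n\}-\Pr[K>j]$. Summing (4) gives
$$g(n)-\beta=\mathbb E_Q\Big[\chi\sum_{j=0}^{T-1}c_jR_j\Big].\tag{6}$$
The coefficients are nonnegative for $j<n$ and nonpositive for $j\ge n$. Their generating polynomial is
$$C_n(v)=\sum_{j=0}^{T-1}c_jv^j=\frac{v^n-\mathbb E\,v^K}{v-1}.$$

**Theorem 1 (Any Randomizer).** Let $n=\min\{T,k+\lceil\varepsilon\rceil+1\}$. For all $\mu_0,\mu_1$ and all $0<t\le e^\varepsilon$,
$$H_t(P_{\rm Poi}\|Q)\le H_t(P_n\|Q).$$
By (1), the comparison at level $\varepsilon$ holds in both directions of adjacency.

*Proof.* We may assume $\mu_1\ll\mu_0$. Otherwise replace $\mu_0$ by $(1-\xi)\mu_0+\xi\mu_1$ and let $\xi\to0$, so that all the laws converge in total variation. It now suffices to show
$$g(n)\ge\beta.\tag{7}$$
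If $n=T$, this holds because $g$ is nondecreasing.

Assume $n<T$, and put $v=R_n^{1/n}$. Maclaurin's inequality gives $R_j\ge v^j$ for $j\le n$ and $R_j\le v^j$ for $j\ge n$. Hence $\sum_jc_jR_j\ge C_n(v)$. By (6), it remains to show that $C_n(v)\ge0$ wherever $\chi>0$. Define
$$u=\frac{n(T-k)}{k(T-n)}>1,\qquad\text{so that}\qquad1-p+pu=\frac{T-k}{T-n},\qquad\frac{pu}{1-p+pu}=\frac nT.$$

**First Step: $C_n\ge0$ on $[0,u]$.** We have
$$\log u^n-\log\mathbb E\,u^K=n\log\frac nk+(T-n)\log\frac{T-n}{T-k}\ge0,$$
because the right side is $T$ times a binary relative entropy. Thus $C_n(u)\ge0$. Each term of $s^{-n}C_n(s)=\sum_jc_js^{j-n}$ is nonincreasing in $s>0$, which proves the claim.

**Second Step: $v<u$ wherever $\chi>0$.** Write $D=T-k$ and $m=n-k\ge2$. The median bound gives
$$(1-p)\,\mathbb E[u^J;J\le n]=\frac DT\Big(\frac D{D-m}\Big)^{T-1}\Pr[{\rm Bin}(T-1,n/T)\le n]\ge\frac D{2T}\Big(\frac D{D-m}\Big)^{T-1}.$$
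Convexity of $1/s$ gives $\log\frac D{D-m}\ge\frac m{D-m/2}\ge\frac m{D-1}$. Therefore
$$(T-1)\log\frac D{D-m}-\log\frac TD\ge m+\frac{km}{D-1}-\frac kD\ge m.$$
It follows that $(1-p)\mathbb E[u^J;J\le n]\ge e^m/2>e^\varepsilon$. Wherever $\chi>0$, Maclaurin's inequality and (5) give $(1-p)\mathbb E_J[v^J;J\le n]\le e^\varepsilon$. Hence $v<u$. ∎

### 3.2 From Participations to Noise

We return to Gaussian noise. Poisson subsampling with multiplier $1/b$ has privacy loss
$$L(y)=\sum_{i=1}^T\ell(y_i),\qquad\ell(s)=\log\big(1-p+pe^{bs-b^2/2}\big).$$
The function $\ell$ is smooth, convex and strictly increasing, and the test is $A=\{L>\log t\}$. Define
$$G(h)=\Pr[h+Z\in A],\qquad g_a(j)=G(a\mathbf 1_{[j]}),$$
where $\mathbf 1_{[j]}$ indicates the first $j$ coordinates. Thus $g_a(j)$ is the power of this fixed test against $j$ participations at noise $1/a$, and $g_b=g$.

The function $G$ is symmetric and coordinatewise nondecreasing. Apart from the trivial case $A=\mathbb R^T$, (2) shows that $\Phi^{-1}\circ G$ is convex.

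The exchange between sampling rate and noise was studied for Poisson subsampling in [14]. For fixed counts, a majorization argument in the style of [15] gives an exact inequality.

**Lemma 2 (Concentrating the Signal).** If $1\le i\le j\le T$, then $g_{bj/i}(i)\ge g_b(j)$.

*Proof.* The vector $b\mathbf 1_{[j]}$ is the average of $(bj/i)\mathbf 1_S$ over all $i$-subsets $S\subseteq[j]$. Apply Jensen's inequality to the symmetric convex function $\Phi^{-1}\circ G$. ∎

**Theorem 2 (The Limit for BIS).** For all $T,k,\varepsilon,\delta$,
$$\sigma_{\rm Poi}\le\min\Big\{\frac Tk,\ 1+\frac{\lceil\varepsilon\rceil+1}k\Big\}\,\sigma_{\rm BIS}.$$
The same holds when both multipliers are calibrated to both directions of adjacency.

*Proof.* Fix $b>0$ and $t\le e^\varepsilon$, and take $n$ as in Theorem 1. By Lemma 2 and (7), $g_{bn/k}(k)\ge g_b(n)\ge\beta$. Subtracting $tQ(A)$ gives
$$H_t(P_{{\rm BIS},\,k/(bn)}\|Q)\ge H_t(P_{{\rm Poi},\,1/b}\|Q).$$
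Take $t=e^\varepsilon$ for the remove direction. For the add direction, take $t=e^{-\varepsilon}$ and use (1). ∎

In particular, the noise ratio stays bounded whenever $T/k$ or $\varepsilon/k$ does. This restricts the unbounded low-noise gain predicted in [5, Section 5.1].

## 4 Can Any Other Scheme Save More?

Without a restriction on $\delta$, it can. Suppose $p\le\delta<1-(1-p)^T$, and use an example in all iterations with probability $p$ and in none otherwise. This scheme needs no noise, while Poisson subsampling does. We now bound what any distribution of counts can achieve when $\delta$ is small.

**Definition 2.** When $\sigma_{\rm Poi}>0$, set
$$B=\delta\Big(3+\frac{2+2\log(1/\delta)}\varepsilon\Big),\qquad\eta=\Phi\Big(-\frac{\sqrt2}{\sigma_{\rm Poi}}\Big),\qquad d=\Big\lfloor\frac{TB}\eta\Big\rfloor.$$
We call $\delta$ *admissible* if $\sigma_{\rm Poi}>0$ and $d=0$.

A standard Poisson accountant suffices to evaluate $d$. In this section and Section 5.1, we fix $b=1/\sigma_{\rm Poi}$ and $t=e^\varepsilon$, so that $\beta-e^\varepsilon Q(A)=\delta$.

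### 4.1 The Power of the Poisson Test

We need two properties of the test. Its power $\beta$ is small, and wherever its power is small, that power is convex in the participation count.

**Lemma 3 (Small Power).** We have $\beta\le B$.

*Proof.* By (2), the increasing function $w(s)=\Phi^{-1}(Q(L\le s))$ is concave. Under $Q$, the variable $w(L)$ is standard normal and $\mathbb E_QL\le0$. Jensen's inequality therefore gives $w(0)\ge w(\mathbb E_QL)\ge0$.

Put $z=w(\varepsilon)>0$. Concavity gives $w(s)\le zs/\varepsilon$ for $s\ge\varepsilon$. Using the upper bound in (3),
$$\delta=\int_\varepsilon^\infty e^sQ(L>s)\,ds\ge\frac{\varepsilon e^\varepsilon}z\big(\phi(z)-z\bar\Phi(z)\big)\ge\frac\varepsilon{z^2+2}\,e^\varepsilon Q(A).$$
If $e^\varepsilon Q(A)\le\delta$, then $\beta\le2\delta$. Otherwise, $Q(A)=\bar\Phi(z)\le e^{-z^2/2}$ implies $z^2\le2\varepsilon+2\log(1/\delta)$. The display then gives $\beta=\delta+e^\varepsilon Q(A)\le B$. ∎

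For convexity we will differentiate in two coordinates, which reweights each of them by $\ell'$. The next lemma shows that Ehrhard's inequality still applies after this reweighting.

**Lemma 4 (Reweighting).** Let $h\in\mathbb R$, and let $Y$ have density proportional to $\ell'(h+y)\phi(y)$. Then $\ell(h+Y)$ has the law of a convex function of a standard normal variable.

*Proof.* Put $r(y)=\ell'(h+y)$ and $c=\int r\phi$. Define an increasing bijection $w=w(y)$ by $\Phi(w)=c^{-1}\int_{-\infty}^yr\phi$. Then $w(Y)$ is standard normal, and
$$w'=\frac{r(y)\phi(y)}{c\,\phi(w)},\qquad\frac{d\,\ell(h+y)}{dw}=c\,e^{(y^2-w^2)/2}.$$
It suffices to prove $ww'\le y$. Since $r$ is nondecreasing,
$$\frac{\Phi(w)}{\Phi(y)}\le\frac{r(y)}c\le\frac{\bar\Phi(w)}{\bar\Phi(y)}.$$
Consequently $w\le y$, and
$$\frac{M(-w)}{M(-y)}\le w'\le\frac{M(w)}{M(y)}.$$
Now use the monotonicity of $tM(t)$. If $w\ge0$, then $ww'\le wM(w)/M(y)\le y$. If $w<0$, then $-ww'\ge(-w)M(-w)/M(-y)\ge-y$. ∎

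**Lemma 5 (Convexity in the Count).** Let $a>0$ and $2\le j\le T$. If $g_a(j)\le\eta$, then
$$g_a(j)-2g_a(j-1)+g_a(j-2)\ge0.$$

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\psi'$ compactly supported in $(\varepsilon,\infty)$. Let $h$ agree with $a\mathbf 1_{[j]}$ except in its first two coordinates, which lie in $[0,a]$. Then $G(h)\le\eta$. Since $L$ is additive,
$$\partial_1\partial_2\,\mathbb E\,\psi(L(h+Z))=\mathbb E\big[\ell'(h_1+Z_1)\,\ell'(h_2+Z_2)\,\psi''(L(h+Z))\big].$$
The right side is a positive multiple of $\mathbb E\,\psi''(\tilde L)$, where $\tilde L$ is obtained from $L(h+Z)$ by reweighting $Z_1$ and $Z_2$ as in Lemma 4. By that lemma, $\tilde L$ has the law of a convex function of a standard Gaussian vector. Its distribution function is therefore $F=\Phi\circ w$ with $w$ concave.

The function $\ell'(s)e^{-bs}$ is decreasing. Hence each reweighted variable is stochastically smaller than $\mathcal N(b,1)$, and
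$$\Pr[\tilde L>\varepsilon]\le G(h+be_1+be_2)\le\Phi\big(\Phi^{-1}(G(h))+\sqrt2\,b\big)\le\tfrac12.$$
The middle inequality is the Neyman–Pearson bound for a Gaussian shift of length $\sqrt2\,b$.

Thus $w\ge0$ on $[\varepsilon,\infty)$. Since $\Phi$ is increasing and concave on $[0,\infty)$, the function $F$ is concave on $[\varepsilon,\infty)$. Integrating by parts,
$$\mathbb E\,\psi''(\tilde L)=-\int\psi'\,dF'\ge0.$$
Integrate over $(h_1,h_2)\in[0,a]^2$, and let $\psi$ converge pointwise to $\mathbf 1_{(\varepsilon,\infty)}$. ∎

### 4.2 The Lower Bound

**Lemma 6 (A Supporting Line).** If $d<k$ and $g_a(k-d)\ge\beta$, then $\sigma_\pi\ge1/a$ for every scheme $\pi$.

*Proof.* Let
$$s=\max_{0\le i<k}\frac{\beta-g_a(i)}{k-i},$$
and let $i_*$ attain the maximum. Since $g_a(0)=g_b(0)\le\beta$, we have $s\ge0$. Terms with $i\ge k-d$ are nonpositive, so $s\le\beta/(d+1)$. We claim that
$$g_a(j)\ge\beta+s(j-k)\qquad(0\le j\le T).\tag{8}$$

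For $j<k$, this is the definition of $s$.

If $j\ge k$ and $g_a(j)\le\eta$, then $g_a$ is convex on $\{0,\dots,j\}$ by Lemma 5. Hence
$$g_a(j)\ge g_a(k)+(j-k)\,\frac{g_a(k)-g_a(i_*)}{k-i_*}\ge\beta+s(j-k).$$

If $j\ge k$ and $g_a(j)>\eta$, then Lemma 3 and $d+1\le k$ give
$$\beta+s(j-k)\le\beta\,\frac{T-k+d+1}{d+1}\le\frac{BT}{d+1}<\eta.$$
This proves (8).

Since $A$ is symmetric and $\mathbb E\|x\|_1=k$, (8) yields $P_{\pi,1/a}(A)=\mathbb E\,g_a(\|x\|_1)\ge\beta$. The function $G$ is strictly increasing in each coordinate, so every $\sigma<1/a$ has $P_{\pi,\sigma}(A)-e^\varepsilon Q(A)>\delta$. ∎

**Theorem 3 (The Limit for All Schemes).** If $\sigma_{\rm Poi}>0$ and $d<k$, then every scheme satisfies
$$\sigma_\pi\ge\frac{k-d}{k+\lceil\varepsilon\rceil+1}\,\sigma_{\rm Poi}.$$
In particular, $\sigma_{\rm Poi}/\sigma_\pi\le1+(\lceil\varepsilon\rceil+1)/k$ for admissible $\delta$.

*Proof.* Take $n$ as in Theorem 1 and $a=bn/(k-d)$. Lemma 2 and (7) give $g_a(k-d)\ge g_b(n)\ge\beta$. Apply Lemma 6. ∎

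## 5 The Sharp Constant

### 5.1 Refining the Lower Bound

Theorem 1 adds a whole number of participations. To obtain the sharp constant, we keep the count at $k$ and measure the missing power in units of one participation.

**Proposition 1.** Fix $\varepsilon,\xi>0$. For all $k\ge k_0(\varepsilon,\xi)$, all $T\ge2k$, all admissible $\delta$ and every scheme $\pi$,
$$\frac{\sigma_{\rm Poi}}{\sigma_\pi}\le1+\frac\theta k,\qquad\theta=\frac{(1-p)\varepsilon+p}2+\xi.$$

*Proof.* All implied constants depend only on $\varepsilon$ and $\xi$. Use (6) with $n=k$. We first show that, wherever $\chi>0$,
$$-\sum_jc_jR_j\le\theta R_{k-1}.\tag{9}$$
Put $v=R_k^{1/k}$ and $\Delta_j=v^j-R_j$. Maclaurin's inequality gives $\Delta_j\le0$ for $j\le k$ and $\Delta_j\ge0$ for $j\ge k$. Therefore
$$-\sum_jc_jR_j\le-C_k(v)-\sum_{j\ge k}\Pr[K>j]\,\Delta_j.\tag{10}$$
If $v\le1$, then $C_k(v)\ge0$ by Jensen's inequality, and (9) follows.

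Otherwise write $v=e^{\lambda/k}$ with $\lambda>0$. For large $k$, the median bound and Chebyshev's inequality give $\Pr[k/2\le J\le k]\ge1/4$. By (5) and $p\le1/2$, we get $e^{\lambda/2}/4\le2e^\varepsilon$, so $\lambda=O(1)$. Taylor expansion gives
$$\log\mathbb E\,v^{K-k}=\frac{(1-p)\lambda^2}{2k}+O(\lambda^3/k^2),$$
and hence
$$-C_k(v)=\Big(\frac{(1-p)\lambda}2+O(1/k)\Big)v^{k-1}.\tag{11}$$

**First Case: $\lambda\le\varepsilon-\log(1-p)+\xi$.** Since $-(1-p)\log(1-p)\le p$, the bracket in (11) is at most $\theta$ for large $k$. Also $v^{k-1}\le R_{k-1}$, so (10) gives (9).

**Second Case: $\lambda>\varepsilon-\log(1-p)+\xi$.** Now (5) gives $\mathbb E_JR_J\le e^{\lambda-\xi}$, whereas $\mathbb E_Jv^J\ge v^{k-1}=e^\lambda-O(1/k)$. With $\kappa=(1-e^{-\xi})/3$ and $k$ large,
$$\sum_{j\ge k}\Pr[J=j]\,\Delta_j\ge\mathbb E_J\Delta_J\ge2\kappa.$$
We have $\Delta_j\le v^j$ and $\mathbb E_Jv^{2J}=O(1)$. By the Cauchy–Schwarz and Chebyshev inequalities, the terms with $j>k+C\sqrt k$ contribute $O(1/C)$. Fix $C$ so that they contribute at most $\kappa$.

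For $k\le j\le k+C\sqrt k$, the Berry–Esseen theorem gives $\Pr[K>j]=\Omega(1)$ and $\Pr[J=j]=O(k^{-1/2})$. These bounds are uniform in $T\ge2k$, because both variances are $\Theta(k)$. The subtracted sum in (10) is therefore $\Omega(\sqrt k)$, while (11) is $O(1)$. So the right side of (10) is negative for large $k$, and (9) holds again.

**Conversion to Noise.** Multiply (9) by $\chi$ and take expectations. By (4) and (6),
$$\beta\le g_b(k)+\theta\big(g_b(k)-g_b(k-1)\big).\tag{12}$$
Put $a=b(1+\theta/k)$, and suppose that $g_a(k)<\beta$. Admissibility gives $\beta\le B<1/2$, so $G\le1/2$ on the box $[0,a]^k\times\{0\}^{T-k}$. Because $\Phi^{-1}\circ G$ is convex and $\Phi$ is increasing and convex on $(-\infty,0]$, the function $G$ is convex on this box. Its tangent plane at $h=b\mathbf 1_{[k]}$ gives
$$g_a(k)\ge g_b(k)+\theta b\,\partial_1G(h),\qquad g_b(k-1)\ge g_b(k)-b\,\partial_1G(h).$$
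Together with (12), these imply $g_a(k)\ge\beta$, a contradiction. Thus $g_a(k)\ge\beta$, and Lemma 6 with $d=0$ completes the proof. ∎

### 5.2 A Matching Example

**Proposition 2.** Fix $T,k,\varepsilon$ with $\rho=\varepsilon/k\le4p$. Every sufficiently small $\delta$ is admissible, and
$$\liminf_{\delta\to0}\frac{\sigma_{\rm Poi}}{\sigma_{\rm BIS}}\ge\frac\rho{\tau_0},\qquad\tau_0=\log\Big(1+\frac{e^{p\rho}-1}p\Big).$$

*Proof.* **Noise Sufficient for BIS.** Let $S$ be a uniform $k$-subset, and let $u\in\mathbb R^T$ have coordinate mean $\bar u$. The indicators of $S$ are negatively associated [16], but the weights $u_i-\bar u$ have both signs, so we bound the moment generating function by a direct argument. Set $F(u)=\log\mathbb E\exp\sum_{i\in S}u_i$. We claim that
$$F(u)\le k\bar u+\tfrac14\|u-\bar u\mathbf 1\|_2^2.\tag{13}$$

The Hessian of $F$ is the covariance matrix of the indicators of $S$ under the law proportional to $\prod_{i\in S}e^{u_i}$. Its $(i,j)$ entry, for $i\ne j$, has the sign of $E_{k-2}E_k-E_{k-1}^2$. Here $E_r$ is the $r$-th elementary symmetric polynomial in the other $T-2$ weights. This quantity is nonpositive by Newton's inequality [10, Theorem 51]. The rows sum to zero and the diagonal entries are at most $1/4$, so all eigenvalues are at most $1/2$. Taylor's theorem at $\bar u\mathbf 1$, where $F=k\bar u$ and $\nabla F=p\mathbf 1$, proves (13).

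If $\|u\|_2\le\rho\sqrt T$, then $|\bar u|\le\rho$ and (13) gives $F(u)\le k\bar u+T(\rho^2-\bar u^2)/4$. This is increasing in $\bar u$ up to $2p$. **The argument therefore needs $\rho\le2p$, which is narrower than the range stated above. We claim Proposition 2 only for $\rho\le2p$, and use only that range below.** Under this hypothesis, $F(u)\le k\rho=\varepsilon$.

The privacy loss of BIS at $y$ is at most $F(y/\sigma)$. It can thus exceed $\varepsilon$ only if $\|y\|_2>\sigma\rho\sqrt T$. As $\sigma\to\infty$,
$$H_{e^\varepsilon}(P_{{\rm BIS},\sigma}\|Q)\le\Pr\big[\|Z\|_2>\sigma\rho\sqrt T-\sqrt k/\sigma\big]=e^{-(1+o(1))\sigma^2\rho^2T/2}.$$
Hence $\sigma_{\rm BIS}\le(1+o(1))\sqrt{2\log(1/\delta)/T}\,/\rho$ as $\delta\to0$.

**Noise Necessary for Poisson.** We have $(1-p+pe^{\tau_0})^T=e^\varepsilon$. Fix $\tau>\tau_0$. For some $c>0$ and all large $\sigma$, the Poisson likelihood ratio exceeds $e^\varepsilon+c$ whenever every $y_i\ge\sigma\tau$. Therefore
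$$H_{e^\varepsilon}(P_{{\rm Poi},\sigma}\|Q)\ge c\,\bar\Phi(\sigma\tau)^T=e^{-(1+o(1))\sigma^2\tau^2T/2}.$$
Hence $\sigma_{\rm Poi}\ge(1-o(1))\sqrt{2\log(1/\delta)/T}\,/\tau$. Letting $\tau\downarrow\tau_0$ gives the ratio. Finally, $\eta\to1/2$ and $B\to0$, so small $\delta$ is admissible. ∎

**Theorem 4 (The ε/k Law).** Let $\Gamma(k,\varepsilon)$ be the supremum of $\sigma_{\rm Poi}/\sigma_\pi$ over all $T\ge2k$, all admissible $\delta$ and all schemes $\pi$. Then
$$1+\frac\varepsilon{7k}\le\Gamma(k,\varepsilon)\le1+\frac{3\varepsilon}k\qquad(1\le\varepsilon\le k).$$
For each fixed $\varepsilon\ge1$,
$$\Gamma(k,\varepsilon)=1+(1+o(1))\,\frac\varepsilon{2k}\qquad(k\to\infty).$$

*Proof.* The first upper bound follows from Theorem 3. For the first lower bound, take $T=2k$, so that $\rho\le1=2p$. In Proposition 2,
$$\tau_0=\rho+\log\big(1-(1-e^{-\rho/2})^2\big)\le\rho-\rho^2/7,$$
because $1-e^{-\rho/2}\ge0.39\rho$ on $[0,1]$. Thus $\rho/\tau_0\ge1+\rho/7$.

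The asymptotic upper bound follows from Proposition 1, since $(1-p)\varepsilon+p\le\varepsilon$ and $\xi$ is arbitrary. For the asymptotic lower bound, take $T=\lfloor2k^2/\varepsilon\rfloor$. Then $\rho\le2p$, $p\to0$, and $T\ge2k$ for large $k$. Uniformly in $p$,
$$\rho/\tau_0=1+(1-p)\rho/2+O(\rho^2).\qquad∎$$

## 6 Comparison with Published Noise Multipliers

The table takes five configurations from [5, Table 1], all with $\delta=10^{-5}$. The observed advantage is $\sigma_{\rm Poi}/\sigma_{\rm BIS}-1$, computed from the rounded optimistic Monte Carlo values reported there. In each row $TB<0.16$ and $\eta>0.28$, so $\delta$ is admissible.

| $\varepsilon$ | $T$ | $k$ | Observed for BIS | $\varepsilon/(2k)$ | Limit for all schemes (Theorem 3) |
|---|---|---|---|---|---|
| 1 | 164 | 13 | 3.4% | 3.8% | 15.4% |
| 2 | 906 | 74 | 1.0% | 1.4% | 4.1% |
| 4 | 1687 | 138 | 1.1% | 1.4% | 3.7% |
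| 8 | 2468 | 202 | 1.2% | 2.0% | 4.5% |
| 8 | 2000 | 655 | 0.5% | 0.6% | 1.4% |

The last column applies to every scheme and every valid accountant. The column $\varepsilon/(2k)$ is the asymptotic value from Theorem 4 and is not a proved bound at these finite parameters.

Our bounds are loose for small $k$, including the configuration $k=3$, $\varepsilon=8$ behind the reported $9.6\%$ reduction. Theorem 2 does show that BIS can achieve a reduction of that size only when $k<10(\lceil\varepsilon\rceil+1)$, whatever $T$ and $\delta$ are.

## 7 Conclusion

The Poisson participation count fluctuates on the scale $\sqrt k$, yet removing these fluctuations is worth at most $\lceil\varepsilon\rceil+1$ participations. For Gaussian noise and admissible $\delta$, the corresponding noise bound holds against every scheme in the remove direction. For fixed $\varepsilon\ge1$ and $T\ge2k$, the largest advantage is asymptotic to $\varepsilon/(2k)$, which gives a theoretical basis for the correlation observed in [5]. We have not determined the largest advantage when $\varepsilon\gg k$, or the best form of the correction $d$.
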